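\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cW}{\mathcal W}
\newcommand{\cV}{\mathcal V}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathsf d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator*{\esssup}{esssup}
\DeclareMathOperator*{\essinf}{essinf}
\begin{document}

\title{Mixed Zero-sum Games at High Risk Sensitivity:\\ Mountain Passes of the Upper Barrier and an Anomalous Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study zero-sum games of control and stopping with exponential payoff when the risk parameter $\theta$ tends to infinity and the noise stays fixed. For bounded Lipschitz data and uniformly elliptic dynamics, the lower and upper values converge to deterministic max-min problems over paths. Suppose further that the data are time independent, that there is no running payoff, and that the state starts in a bounded basin of the upper barrier, in dimension at least two, from which a better payoff can be reached through a single nondegenerate pass of height $\ell$. Then each value equals
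\[
\ell-\frac{\nu}{2}\,\frac{\ln\theta}{\theta}+\frac{\ln(K\Phi(t,x))}{\theta}+o(1/\theta).
\]
Here $\nu$ is the exponent of the singular solution of an Isaacs equation in the cone defined by the Hessian at the pass, and $K$ and $\Phi$ are given by two boundary value problems. No convexity or Isaacs condition is assumed. The exponent depends on the shape of the pass and on the volatility controls, but not on the drift controls.
\end{abstract}

\textbf{AMS Classification subjects:} 60G40, 91A15, 60H10, 35B25, 35R35, 49L25.

\section{Introduction}

A game option \cite{Ki} can be ended by either party. The holder receives $h$ if he exercises, the larger amount $h'$ if the writer cancels, and $g$ at maturity. In a mixed game the two parties also steer the underlying diffusion $X$. Hamad\`ene, Rotenstein and Z\u alinescu \cite{HRZ} study such games when the total payment $\mathcal R$ is evaluated through a backward equation with two reflecting barriers and a quadratic generator. Their main example is the risk-sensitive criterion
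\[
\theta^{-1}\ln\E\, e^{\theta\mathcal R},
\]
with $\theta=1$. They identify the lower and upper values with solutions of Isaacs equations with two obstacles.

This paper asks what these values look like when $\theta$ is large and the noise is unchanged. If nobody may stop, there is no running payoff and the noise is nondegenerate, the limit is just $\sup g$. The upper barrier changes this. The writer can cancel at the lowest point of $h'$ on the way to a large payoff, so the limit is a mountain-pass level of $h'$. Theorem~\ref{T1} gives the limit for bounded Lipschitz data and uniformly elliptic dynamics, with a running payoff allowed.

The main result, Theorem~\ref{T2}, gives the next two terms. It assumes time-independent data, no running payoff, dimension $n\ge2$, and a bounded basin with a single nondegenerate pass $x_*$ of height $\ell$. Its form is that of an Eyring--Kramers law:
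\begin{equation}\label{law}
e^{\theta\,\mathrm{value}(t,x)}\sim K\,\Phi(t,x)\,\theta^{-\nu/2}\,e^{\theta\ell}.
\end{equation}
In Laplace's method, and in the classical Eyring--Kramers formula \cite{BEGK}, a nondegenerate Hessian affects only the constant. Here it determines the power of $\theta$. For planar Brownian motion, if the Hessian of $h'$ at the pass has eigenvalues $\mu_+>0>-\mu_-$, then
\[
\nu=\frac{\pi}{2\arctan\sqrt{\mu_+/\mu_-}},
\]
which can be any number larger than $1$. Informally, the writer cancels as soon as $h'$ falls slightly below $\ell$. The paths that matter therefore stay in the basin and enter a neck of width $\theta^{-1/2}$ at $x_*$. Near $x_*$ the basin is a cone, and $\nu$ is the exponent of the probability of approaching its vertex.

The law \eqref{law} also ranks the two kinds of control. Neither affects the limit. The volatility controls at $x_*$ determine $\nu$ and $K$, while the drift controls enter only through $\Phi$.

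\medskip
\emph{Earlier work.} For fixed $\theta$ we rely on \cite{CK,HH,BL,HRZ}. Other stopping games with exponential utility are studied in \cite{KK,LS}. The classical large-$\theta$ limit of risk-sensitive control sends the noise to zero at the same time and yields a deterministic differential game \cite{BN,DM}. With fixed noise, indifference prices converge to superreplication prices as risk aversion grows \cite{MS,CR}, and Dolinsky \cite{Do} found a pathwise superreplication price for game options under transaction costs. Theorem~\ref{T1} is an elementary result in this spirit. Its time-independent limit is known in image analysis as the reconstruction of $g$ under $h'$ \cite{Vi}. I know of no earlier result like Theorem~\ref{T2}, even for uncontrolled Brownian motion.

Cone exponents for Brownian motion are classical \cite{Bu}. For Isaacs operators they are due to Armstrong, Sirakov and Smart \cite{ASS}, whose work is our main tool and the closest on the analytic side. They treat a fixed elliptic problem in a domain with a conical point. In our problem no domain is prescribed. It emerges from a free boundary as $\theta\to\infty$, and the strength of the singularity has to be found by matching with an obstacle problem at the scale $\theta^{-1/2}$. The matching uses barriers that require no second derivatives of the cone solution (Lemma~\ref{Lbar}), since these need not exist for an Isaacs operator.

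Section 2 fixes the hypotheses and recalls known results. Section 3 states the theorems and Section 4 proves them. Section 5 computes the exponent in examples and compares the two values.

\section{Preliminaries, notation and hypotheses}

Let $W$ be a Brownian motion on the canonical Wiener space, with augmented filtration $(\mathcal F_t)$. Let $\mathsf A,\mathsf B$ be compact metric spaces. The drift $b$, the volatility $\sigma$ and the running payoff $\varphi$ are defined on $[0,T]\times\R^n\times\mathsf A\times\mathsf B$, the barriers $h,h'$ on $[0,T]\times\R^n$, and $g$ on $\R^n$. We always assume:
\begin{itemize}
\item[(H1)] These functions are bounded, continuous, and Lipschitz in $(t,x)$ uniformly in the controls. Moreover $h<h'$ and $h(T,\cdot)\le g\le h'(T,\cdot)$.
\item[(H2)] $a:=\sigma\sigma^T\ge\lambda I$ for some $\lambda>0$.
\end{itemize}
The letters $c,C$ denote positive constants that may change, and $B_r(x)$ is an open ball, with $B_r=B_r(0)$. Put $L^{\alpha\beta}\psi=\frac12\Tr(aD^2\psi)+\langle b,D\psi\rangle$ and
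\[
G^-=\sup_\alpha\inf_\beta\big\{\tfrac12\Tr(aX)+\langle b,p\rangle\big\},\qquad
G^+=\inf_\beta\sup_\alpha\big\{\tfrac12\Tr(aX)+\langle b,p\rangle\big\}.
\]
For time-independent coefficients and $G=G^\pm$, consider the equation
\begin{equation}\label{E}
-w_t-G(x,Dw,D^2w)=0 .
\end{equation}
Solutions are always understood in the viscosity sense. We use the following standard facts about \eqref{E} and its stationary version: comparison on bounded domains and stability under half-relaxed limits \cite{CIL}, interior H\"older estimates \cite{CC,Wa}, and the strong maximum principle \cite{CC,DL}. If $\psi$ is smooth and $\psi_t+L^{\alpha\beta}\psi\le0$ for all $\alpha,\beta$, then adding $\psi$ to a supersolution gives a supersolution.

\begin{theorem}[{\cite[Theorems 1 and 2]{ASS}}]\label{TASS}
Let $n\ge2$, and let $\cC$ be an open cone whose cross-section is a proper $C^2$ subdomain of the unit sphere. Let $G_0$ be uniformly elliptic and positively homogeneous of degree one. There is exactly one $\nu>0$ for which the problem
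\[
G_0(D^2\Psi)=0\ \text{ in }\cC,\qquad\Psi=0\ \text{ on }\partial\cC\setminus\{0\}
\]
has a positive solution $\Psi\in C(\overline\cC\setminus\{0\})$ that is homogeneous of degree $-\nu$. Every nonnegative solution in $C(\overline\cC\setminus\{0\})$ that is bounded outside $B_1$ is a multiple of $\Psi$.
\end{theorem}

We extend $\Psi$ by zero outside $\cC$, and write $\dd(\xi)=\operatorname{dist}(\xi,\R^n\setminus\cC)$. By \cite[Proposition 2.2]{ASS}, $\Psi$ is $C^1$ on $\overline\cC\setminus\{0\}$. Its inner normal derivative is positive by Hopf's lemma, and $\langle D\Psi,\xi\rangle=-\nu\Psi$ by homogeneity. Hence, with $\asymp$ denoting equality up to constant factors,
\begin{equation}\label{Psi}
|D\Psi(\xi)|\asymp|\xi|^{-\nu-1},\qquad\Psi(\xi)\asymp\dd(\xi)\,|\xi|^{-\nu-1}\qquad\text{in }\cC .
\end{equation}

\section{Main results}

\subsection{The setting}

The game is that of \cite{BL,HRZ}. Given progressively measurable controls $\alpha,\beta$ on $[t,T]$, let $dX=b\,ds+\sigma\,dW$ with $X_t=x$. For $\theta>0$, let $Y^{\alpha,\beta}$ solve the backward equation with generator $\varphi+\frac\theta2|z|^2$, terminal value $g(X_T)$ and reflecting barriers $h(\cdot,X)$, $h'(\cdot,X)$.

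The process $e^{\theta Y}$ solves a doubly reflected equation with the linear generator $\theta\varphi y$. So $Y$ exists, is unique, and is the value of a Dynkin game \cite{CK,HH,HRZ}:
\begin{equation}\label{Dyn}
e^{\theta Y_t^{\alpha,\beta}}=\esssup_{\tau_1}\essinf_{\tau_2}\E[e^{\theta\mathcal R}\,|\,\mathcal F_t]
=\essinf_{\tau_2}\esssup_{\tau_1}\E[e^{\theta\mathcal R}\,|\,\mathcal F_t].
\end{equation}
Here $\tau_1,\tau_2$ are stopping times with values in $[t,T]$, and
\[
\mathcal R=\int_t^{\tau_1\wedge\tau_2}\varphi(s,X_s,\alpha_s,\beta_s)\,ds+\hat h(\tau_1,X_{\tau_1})1_{\{\tau_1\le\tau_2\}}+h'(\tau_2,X_{\tau_2})1_{\{\tau_2<\tau_1\}},
\]
where $\hat h(s,\cdot)=h(s,\cdot)$ for $s<T$ and $\hat h(T,\cdot)=g$.

A strategy maps the opponent's controls to one's own, in such a way that controls which agree up to a stopping time have images which agree up to that time. With $S_1,S_2$ ranging over the strategies of Players I and II, the lower and upper values are
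\[
\cW_\theta(t,x)=\essinf_{S_2}\esssup_{\alpha}Y_t^{\alpha,S_2(\alpha)},\qquad
\cV_\theta(t,x)=\esssup_{S_1}\essinf_{\beta}Y_t^{S_1(\beta),\beta}.
\]
We apply \cite[Proposition 3.1, Theorems 4.1 and 5.1]{BL} to $e^{\theta Y}$, truncating $y$ outside the range of the barriers. It follows that $\cW_\theta$ and $\cV_\theta$ are deterministic and continuous. When $\varphi=0$, the function $U=e^{\theta\cW_\theta}$ is the unique bounded continuous solution of
\begin{equation}\label{Is}
\min\big\{U-e^{\theta h},\ \max\{-U_t-G^-,\ U-e^{\theta h'}\}\big\}=0,\qquad U(T,\cdot)=e^{\theta g}.
\end{equation}
The function $e^{\theta\cV_\theta}$ solves the same problem with $G^+$.

To describe the limits, let $\varphi^-=\sup_\alpha\inf_\beta\varphi$ and $\varphi^+=\inf_\beta\sup_\alpha\varphi$. For a continuous path $\gamma:[t,T]\to\R^n$ with $\gamma_t=x$, put $I^\pm_s=\int_t^s\varphi^\pm(r,\gamma_r)\,dr$. Define
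\begin{equation}\label{Rpm}
R^\pm(t,x)=\sup_\gamma\sup_{s\in[t,T]}\min\Big\{I_s^\pm+\hat h(s,\gamma_s),\ \min_{r\in[t,s]}\big(I_r^\pm+h'(r,\gamma_r)\big)\Big\}.
\end{equation}
If $\varphi=0$ and the barriers do not depend on time, then $h\le g$, and for $t<T$ both functions reduce to
\begin{equation}\label{R}
R(x)=\sup_{\gamma\in C([0,1];\R^n),\ \gamma_0=x}\ \min\Big\{g(\gamma_1),\ \min_{[0,1]}h'\circ\gamma\Big\}.
\end{equation}

The expansion is proved under the following hypothesis. Remark~\ref{Rgen} explains when it holds.
\begin{itemize}
\item[(H3)] $n\ge2$, $\varphi=0$, and $b,\sigma,h,h'$ do not depend on time. For some $\ell\in\R$, the set $\{h'>\ell\}$ has a bounded connected component $D$, the \emph{basin}, with $g<\ell$ on $\overline D$. The function $h'$ is $C^\infty$ near $\partial D$ and has exactly one critical point $x_*$ on $\partial D$, the \emph{pass}. This point is nondegenerate, and it lies in the closure of another component $D'$ of $\{h'>\ell\}$ with $\sup_{D'}g>\ell$.
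\end{itemize}
Since two components meet at $x_*$, the Morse lemma shows that $D^2h'(x_*)$ has exactly one positive eigenvalue. Let $\e$ be the corresponding unit eigenvector that points into $D$, and put
\[
Q(\xi)=\tfrac12\langle D^2h'(x_*)\xi,\xi\rangle,\qquad\xi_1=\langle\xi,\e\rangle,\qquad\cC=\{Q>0,\ \xi_1>0\}.
\]
Let $G$ be $G^-$ or $G^+$, and let $G_0(X)=G(x_*,0,X)$. Let $\nu$ and $\Psi$ be given by Theorem~\ref{TASS}, normalized by $\Psi(\e)=1$.

The \emph{inner problem} asks for a continuous $u\ge0$ on $\R^n$ such that
\begin{equation}\label{In}
\begin{cases}
\max\{-G_0(D^2u),\ u-e^Q\}=0\quad\text{in }\R^n,\\
u=e^Q\ \text{ on }\{\xi_1\le-\rho\}\text{ for some }\rho,\\
u(\xi)\to0\ \text{ as }|\xi|\to\infty\text{ with }\xi_1\ge0 .
\end{cases}
\end{equation}
The \emph{outer problem} asks for a continuous $\Phi\ge0$ on $[0,T]\times(\overline D\setminus\{x_*\})$ such that, with $\Delta(t,x)=|x-x_*|^\nu\big(\Phi(t,x)-\Psi(x-x_*)\big)$,
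\begin{equation}\label{Out}
\begin{cases}
\Phi\text{ solves \eqref{E} in }(0,T)\times D,\quad\Phi=0\ \text{ if }t=T\text{ or }x\in\partial D,\\
\max(\Delta,0)\to0\ \text{ as }x\to x_*,\text{ uniformly in }t\in[0,T],\\
\Delta\to0\ \text{ as }x\to x_*,\text{ locally uniformly in }t\in[0,T).
\end{cases}
\end{equation}

\subsection{Results}

\begin{theorem}[Limit]\label{T1}
Assume (H1) and (H2). As $\theta\to\infty$, $\cW_\theta$ increases to $R^-$ and $\cV_\theta$ increases to $R^+$, locally uniformly on $[0,T)\times\R^n$.
\end{theorem}

\begin{theorem}[Expansion]\label{T2}
Assume (H1)--(H3) and let $G=G^-$.
\begin{enumerate}
\item[(i)] Problems \eqref{In} and \eqref{Out} have unique solutions $u$ and $\Phi$. They are positive on $\R^n$ and on $[0,T)\times D$ respectively, and $K=\lim_{s\to\infty}s^\nu u(s\e)$ exists in $(0,\infty)$.
\item[(ii)] Locally uniformly on $[0,T)\times D$, as $\theta\to\infty$,
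\[
\cW_\theta(t,x)=\ell-\frac\nu2\,\frac{\ln\theta}\theta+\frac{\ln\big(K\Phi(t,x)\big)}{\theta}+o\Big(\frac1\theta\Big).
\]
\item[(iii)] Locally uniformly on $[0,T)\times\R^n$,
\[
\theta\big(\cW_\theta(t,x_*+\theta^{-1/2}\xi)-\ell\big)\to\ln u(\xi).
\]
\end{enumerate}
The same statements hold for $\cV_\theta$ with $G=G^+$.
\end{theorem}

In particular, $\nu$ and $K$ depend only on $D^2h'(x_*)$ and the matrices $a(x_*,\alpha,\beta)$. Within (H3), no term of the expansion depends on $g$ or $h$.

\section{Proofs}

\subsection{The limit}

We prove Theorem~\ref{T1}. The values increase with $\theta$, by \eqref{Dyn} and Jensen's inequality. Translating paths and changing time affinely in \eqref{Rpm} shows that $R^\pm$ is continuous on $[0,T)\times\R^n$. By Dini's theorem, pointwise convergence is enough. Fix $t<T$, $x$ and $\delta>0$. Write $R$ for $R^\pm(t,x)$, with the sign $-$ for $\cW_\theta$ and $+$ for $\cV_\theta$. All selections below are Borel.

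\emph{Upper bound.} Let $t_0=t$, and let $t_{k+1}$ be the first time $s>t_k$ at which $s-t_k+|X_s-X_{t_k}|=\delta$, or $T$ if there is none. In the lower game, Player II uses the strategy that minimizes $\varphi(t_k,X_{t_k},\alpha_s,\cdot)$ on $(t_k,t_{k+1}]$. In the upper game, given $S_1$, he uses on this interval a minimizer of $\sup_\alpha\varphi(t_k,X_{t_k},\alpha,\cdot)$. This defines his control by induction on $k$, because $S_1$ is nonanticipative. In both cases $\varphi\le\varphi^\pm+C\delta$ along the trajectory.

Compute $I=I^\pm$ along $X$, and let $\tau_2=\inf\{s:I_s+h'(s,X_s)\le R\}\wedge T$. If $\tau_2<\tau_1$, then $\mathcal R\le R+C\delta$. If $\tau_1\le\tau_2$, there are two cases. Either $I_{\tau_1}+h'(\tau_1,X_{\tau_1})\le R$, or $I+h'>R$ on all of $[t,\tau_1]$. In both cases $I_{\tau_1}+\hat h(\tau_1,X_{\tau_1})\le R$: in the first because $\hat h\le h'$, and in the second by \eqref{Rpm}. Thus $\mathcal R\le R+C\delta$ for every $\tau_1$, and the value is at most $R+C\delta$.

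\emph{Lower bound.} Choose a smooth path $\gamma$ and a time $s$ that are $\delta$-optimal in \eqref{Rpm}. Player I takes $\tau_1=s$. At time $r$ he maximizes $\inf_\beta\varphi(r,\gamma_r,\cdot,\beta)$ in the lower game, and $\varphi(r,\gamma_r,\cdot,\beta_r)$ in the upper game. On the event $E=\{\sup_r|X_r-\gamma_r|<\delta\}$ we then have $\mathcal R\ge R-C\delta$, whatever Player II does.

Put $\zeta_r=\delta^2-|X_r-\gamma_r|^2$. Until $\zeta$ vanishes, the drift of $\zeta^2$ is at least
\[
-C_1\zeta+4\lambda(\delta^2-\zeta)\ge-C_2\zeta^2,
\]
where $C_1,C_2$ depend on $\gamma$ and $\delta$ but not on the controls. So the stopped process $e^{C_2r}\zeta_r^2$ is a submartingale, and $\mathbb P(E\,|\,\mathcal F_t)\ge e^{-C_2T}$. The value is therefore at least $R-C\delta-C_2T/\theta$. Let $\theta\to\infty$ and then $\delta\to0$. \qed

\subsection{Normal form}

The rest of Section 4 proves Theorem~\ref{T2}. We treat $\cW_\theta$. The argument never uses the order of $\sup$ and $\inf$ in $G$, so it applies to $\cV_\theta$ as well.

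Subtracting a constant from $g,h,h'$, we assume $\ell=0$. The Morse lemma gives a local chart $\chi$ with $\chi(x_*)=0$, $D\chi(x_*)=I$ and $h'=Q\circ\chi$. By a cutoff on a small ball, we extend it to a diffeomorphism of $\R^n$ that equals $x-x_*$ outside that ball. By It\^o's formula, the state $\chi(X)$ defines a game with the same values, the same hypotheses and the same $G_0$. Problem \eqref{Out} is preserved, because $\Psi(\chi(x))-\Psi(x-x_*)=O(|x-x_*|^{1-\nu})$.

After a rotation we may thus assume that $x_*=0$, that $\e$ is the first basis vector, and that for some $r_0\in(0,1)$,
\[
h'=Q=\tfrac12\Big(\mu_1x_1^2-\sum_{i\ge2}\mu_ix_i^2\Big)\ \text{ near }\overline B_{r_0},\qquad\mu_i>0 .
\]
In $B_{r_0}$ the sets $D$ and $D'$ coincide with $\cC$ and $-\cC$. We may take $r_0$ so small that $g<0$ on $\overline B_{r_0}$ and
\begin{equation}\label{Rval}
R=0\ \text{ on }D,\qquad R=h'\ \text{ on }\overline B_{r_0}\cap\{x_1\le0\}.
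\end{equation}
Indeed, from $D$ a path can go through $0$ into $D'$ and on to a point where $g>0$, while a path along which $h'>0$ stays in $D$, where $g<0$. From a point of the half-ball, move to the $x_1$-axis and then along it into $D'$. This increases $h'$, and a fixed path in $D'$ completes the journey.

We need two geometric facts. The cone $\cC$ is convex, so with $\kappa=\dd(\e)$,
\begin{equation}\label{conv}
\dd(\xi+s\e)\ge\dd(\xi)+\kappa s\qquad(\xi\in\overline\cC,\ s\ge0).
\end{equation}
Also,
\begin{equation}\label{wall}
e^{Q(\xi)}\le Ce^{-c|\xi|}\qquad\text{if }\xi_1\ge-1\text{ and }\xi\notin\cC-\e .
\end{equation}
For such $\xi$ we have $Q(\xi+\e)\le0$, hence $Q(\xi)\le-\mu_1\xi_1$. This proves \eqref{wall} when $\xi_1\ge c'|\xi|$. If $c'$ is small, then $Q(\xi)\le C-c|\xi|^2$ in the remaining case.

Put
\[
\eps=\theta^{-1/2},\qquad U_\theta=e^{\theta\cW_\theta},\qquad\Phi_\theta=\eps^{-\nu}U_\theta,\qquad u_\theta(t,\xi)=U_\theta(t,\eps\xi).
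\]
By time homogeneity, $U_\theta$ extends to a solution of \eqref{Is} for all $t\le T$. All estimates below are made on an arbitrary bounded time interval, on which the constants may depend.

The function $U_\theta$ lies between the obstacles. It is a subsolution of \eqref{E} where $U_\theta>e^{\theta h}$, and a supersolution where $U_\theta<e^{\theta h'}$. Comparison on a bounded cylinder therefore takes the following form.
\begin{itemize}
\item[(CP)] A supersolution $w\ge e^{\theta h}$ of \eqref{E} that lies above $U_\theta$ on the lateral boundary and at the final time lies above $U_\theta$ throughout. Likewise, a subsolution $w\le e^{\theta h'}$ that lies below $U_\theta$ there lies below $U_\theta$ throughout.
\end{itemize}

\subsection{Uniqueness}

\begin{lemma}\label{Lin}
Let $v\le e^Q$ be upper semicontinuous, with $G_0(D^2v)\ge0$ in $\R^n$ and $v(\xi)\to0$ as $|\xi|\to\infty$ with $\xi_1\ge0$. Let $v'\ge0$ be lower semicontinuous, with $G_0(D^2v')\le0$ wherever $v'<e^Q$ and $v'=e^Q$ on some half-space $\{\xi_1\le-\rho\}$, $\rho>0$. Then $v\le v'$. In particular, \eqref{In} has at most one solution.
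\end{lemma}

\begin{proof}
Fix $\delta>0$. The function $e^Q$ tends to zero at infinity in the slab $\{-\rho\le\xi_1\le0\}$. So for large $M$ we have $v\le v'+\delta$ on the boundary of $B_M\cap\{\xi_1>-\rho\}$. The function $v-2\delta+\delta M^{-2}|\xi|^2$ is a strict subsolution, and it lies below $e^Q$ on this set. If it exceeded $v'$ somewhere, the difference would have a positive interior maximum at a point where $v'<e^Q$. The usual doubling of variables \cite[Section 3]{CIL} rules this out. Let $M\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{lemma}\label{Lout}
Problem \eqref{Out} has at most one solution.
\end{lemma}

\begin{proof}
Let $\Phi_1,\Phi_2$ be solutions and let $\delta>0$ be small. Extend $\Phi_1$ by zero for $t>T$. Being nonnegative, it remains a subsolution. Put $\widetilde\Phi(t,x)=(1+\delta)\Phi_2(t-\delta,x)$. By \eqref{Out} there are positive numbers $\eta_r$, tending to zero as $r\to0$, such that
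\begin{equation}\label{diff}
\Phi_1-\widetilde\Phi\le-\delta\Psi+\eta_rr^{-\nu}\quad\text{on }[\delta,T+\delta/2]\times\big(\overline\cC\cap\{r/2\le|x|\le2r\}\big).
\end{equation}
We claim that for small $r$, $\Phi_1\le\widetilde\Phi$ at every $(t_0,x_0)$ with $t_0\in[\delta,T]$, $x_0\in\cC$ and $|x_0|=r$. The argument is a parabolic version of \cite[Lemma 2.4]{ASS}.

Put $q=Q/r^2$. On the annular region in \eqref{diff} we have $q\asymp\dd/r$, $|Dq|\asymp1/r$ and $|D^2q|\le C/r^2$. Let $k$ be a large constant independent of $r$, and let $q_0=(\ln2)/k$. By \eqref{Psi} and \eqref{diff}, for small $r$,
\begin{equation}\label{diff2}
\Phi_1-\widetilde\Phi\le-\eta_rr^{-\nu}\qquad\text{where }q\ge q_0 .
\end{equation}
So suppose $q(x_0)<q_0$. Let $\bar x$ be a point of $\partial\cC$ nearest to $x_0$; then $|x_0-\bar x|<r/4$ if $k$ is large. On $[t_0,t_0+r^2]\times\{x\in\cC:|x-\bar x|<r/4,\ q<q_0\}$ consider
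\[
\psi=32\,\frac{|x-\bar x|^2}{r^2}+2\,\frac{t-t_0}{r^2}+1-e^{kq}.
\]
For large $k$,
\[
\psi_t+L^{\alpha\beta}\psi\le r^{-2}\big[C-e^{kq}(ck^2-Ck)\big]\le0 .
\]
We have $\psi\ge0$ on $\partial\cC$, $\psi\ge-1$ where $q=q_0$, and $\psi\ge1$ on the rest of the lateral boundary and at the final time. By \eqref{diff}, \eqref{diff2} and comparison, $\Phi_1\le\widetilde\Phi+\eta_rr^{-\nu}\psi$ in the cylinder. Finally,
\[
\psi(t_0,x_0)\le32\,\dd(x_0)^2/r^2-ck\,\dd(x_0)/r\le0
\]
for large $k$, which proves the claim.

Comparison on $[\delta,T]\times(D\setminus\overline B_r)$ now gives $\Phi_1\le\widetilde\Phi$ there. Let $r\to0$ and then $\delta\to0$, and exchange the two solutions.
\end{proof}

\subsection{Existence and the expansion}

We first turn $\Psi$ into barriers for the operator with variable coefficients. The inf- and sup-convolution estimate in the proof is of the kind used for continuous dependence results \cite{JK}; see also \cite[Section 6]{ASS}.

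\begin{lemma}\label{Lbar}
There are $r_1>0$ and continuous functions $\Psi^\pm\ge0$ on $B_{r_1}\setminus\{0\}$ with the following properties.
\begin{enumerate}
\item[(a)] $|x|^\nu(\Psi^\pm-\Psi)(x)\to0$ as $x\to0$, and $\Psi^\pm\le C|x|^{-\nu}$. Moreover $\Psi^+\ge c\Psi$, and $\Psi^-=0$ outside $\cC$.
\item[(b)] If $\psi\in C^2$ touches $\Psi^+$ from below at $x\in\cC$, then $G(x',D\psi(x),D^2\psi(x))\le0$ for all $|x'|\le3|x|$.
\item[(c)] If $\psi\in C^2$ touches $\Psi^-$ from above at a point $x$ where $\Psi^-(x)>0$, then $G(x',D\psi(x),D^2\psi(x))\ge c|x|^{-\nu-1}$ for all $|x'|\le3|x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: convolution.} By \eqref{Psi}, $\Psi$ is Lipschitz on $\overline B_{|x|/2}(x)$ with a constant $C_0|x|^{-\nu-1}$. Put
\[
\Lambda^\pm(x)=x\pm\frac{2C_0}{\kappa}|x|^2\e,\qquad P^\pm(x,y)=|x|^{-\nu-3}\,|y-\Lambda^\pm(x)|^2,
\]
and, for small $x\ne0$,
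\[
S^+(x)=\min_{|y-x|\le|x|/2}\{\Psi(y)+P^+(x,y)\},\qquad S^-(x)=\max_{|y-x|\le|x|/2}\{\Psi(y)-P^-(x,y)\}.
\]
These functions are continuous. Comparing an optimal $y$ with the competitor $\Lambda^\pm(x)$ gives $S^\pm\ge0$ and
\begin{equation}\label{opt}
|y-\Lambda^\pm(x)|\le C_0|x|^2 .
\end{equation}
Hence the constraint on $y$ is inactive, and $|S^\pm-\Psi|\le C|x|^{1-\nu}$.

If $x\in\overline\cC$, then \eqref{conv} and \eqref{opt} show that an optimal $y$ for $S^+$ has $\dd(y)>\dd(x)$. So $y\in\cC$, and $S^+(x)\ge c\Psi(x)$ by \eqref{Psi}. If $S^-(x)>0$, an optimal $y$ lies in $\cC$, and the same two inequalities give $x\in\cC$.

\emph{Step 2: the error.} Let $\psi$ touch $S^+$ from below at $x_0\in\cC$. Let $r=|x_0|$, let $y_0$ be optimal, and drop the superscript on $P$ and $\Lambda$. The function $\psi(x)-\Psi(y)-P(x,y)$ has a local maximum at $(x_0,y_0)$. So $D\Psi(y_0)=-D_yP$ and $D\psi(x_0)=D_xP$. By \eqref{opt}, $D\psi(x_0)=D\Psi(y_0)+O(r^{-\nu})$. Hence, for small $r$,
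\begin{equation}\label{grad}
|D\psi(x_0)|\asymp r^{-\nu-1}.
\end{equation}
By \cite[Theorem 3.2]{CIL}, for each $\eta>0$ there are symmetric matrices $X\ge D^2\psi(x_0)$ and $Y$ such that $G_0(Y)\le0$ and
\[
\begin{pmatrix}X&0\\0&-Y\end{pmatrix}\le D^2P+\eta(D^2P)^2\qquad\text{at }(x_0,y_0).
\]
Let $|x'|\le3r$, and let $v,w$ be corresponding columns of $\sigma(x',\alpha,\beta)$ and $\sigma(0,\alpha,\beta)$. Then $|v-w|\le Cr$. Differentiate along the line $(x_0+sv,y_0+sw)$ at $s=0$. The vector $y-\Lambda(x)$ and its first two derivatives are $O(r^2)$, $O(r)$ and $O(1)$. The $j$-th derivative of $|x|^{-\nu-3}$ is $O(r^{-\nu-3-j})$. So the second derivative of $P$ along the line is $O(r^{-\nu-1})$.

Sum over the columns, bound the drift term by \eqref{grad}, take the supremum and infimum over the controls, and let $\eta\to0$. This gives
\[
G(x',D\psi(x_0),D^2\psi(x_0))\le C_1r^{-\nu-1}.
\]
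If instead $\psi$ touches $S^-$ from above at a point where $S^->0$, apply the same argument to $\Psi(y)-\psi(x)-P^-(x,y)$. It gives \eqref{grad} and $G\ge-C_1r^{-\nu-1}$.

\emph{Step 3: absorbing the error.} For $M>0$ put
\[
f_\pm(s)=\int_0^s\exp\big(\pm M\nu(1+\tau)^{-1/\nu}\big)\,d\tau,\qquad\Psi^\pm=f_\pm(S^\pm).
\]
The derivatives $f_\pm'$ lie between two positive constants and tend to $1$ at infinity. This and Step 1 give (a). Moreover $f_\pm''/f_\pm'=\mp M(1+s)^{-1-1/\nu}$, and $(1+S^\pm)^{-1-1/\nu}\ge cr^{\nu+1}$.

A test function for $\Psi^+$ can be written as $f_+(\psi)$, with $\psi$ a test function for $S^+$. By (H2), \eqref{grad} and homogeneity,
\[
G\big(x',Df_+(\psi),D^2f_+(\psi)\big)\le f_+'\,(C_1-cM)\,r^{-\nu-1}.
\]
Similarly, the corresponding quantity for $\Psi^-$ is at least $f_-'\,(cM-C_1)\,r^{-\nu-1}$. The constants $c$ and $C_1$ here do not depend on $M$, so a large $M$ gives (b) and (c).
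\end{proof}

\begin{lemma}[Upper bounds]\label{Lup}
There is $r_2>0$, with $8r_2\le\min(r_0,r_1)$, such that for large $\theta$
\begin{equation}\label{apriori}
\Phi_\theta(t,x)\le C\big(1+\Psi^+(x+2\eps\e)\big)\qquad\text{for }x\in(\cC-\eps\e)\cap\overline B_{r_2}.
\end{equation}
Each point of $\overline D\setminus\{0\}$ has a neighbourhood on which $\Phi_\theta$ is bounded as $\theta\to\infty$. If $x_0\in\partial D\setminus\{0\}$, or if $x_0\in D$ and $t_0=T$, then $\Phi_\theta(t,x)\to0$ as $\theta\to\infty$ and $(t,x)\to(t_0,x_0)$.
\end{lemma}

\begin{proof}
Let $r=\min(r_0,r_1)/4$ and $r_2=r/2$. Near each point of $\partial D\setminus\{0\}$, the set $\{h'\ge0\}$ coincides with $\overline D$, because $Dh'\neq0$ there. So $\overline D$ has a bounded open neighbourhood $N$ such that $g<0$ on $\overline N$, $h'<0$ on $\partial N\setminus B_r$, and $x_1>0$ on $\overline N\cap\partial B_r$. For large $\theta$ the open set
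\[
O=(N\setminus\overline B_r)\cup\big((\cC-\eps\e)\cap B_{2r}\big)
\]
lies in $N$, and $e^{\theta h}\le e^{\theta g}\le\eps^\nu$ on $\overline O$.

On $\partial O\setminus B_{r/2}$, the choice of $N$ and \eqref{wall} give $U_\theta\le e^{\theta h'}\le Ce^{-c/\eps}\le\eps^\nu$. A point of $\partial O\cap B_{r/2}$ has the form $x=\eps\xi$ with $\xi\in\partial\cC-\e$. There $\Psi(\xi+2\e)\ge c(1+|\xi|)^{-\nu-1}$ by \eqref{Psi} and \eqref{conv}. So \eqref{wall} gives
\[
U_\theta\le e^{Q(\xi)}\le C\Psi(\xi+2\e)\le C_2\,\eps^\nu\,\Psi^+(x+2\eps\e).
\]
Put $v_1=C_2\Psi^+(x+2\eps\e)+M|x|^2$. Choose $M$, independent of $\theta$, so that $v_1<Mr^2/2$ near $|x|=r/2$. Note that $v_1>Mr^2/2$ near $|x|=r$. Define $v$ on $\overline O$ by
\[
v=v_1\ \text{ if }|x|\le\tfrac r2,\qquad v=\min\{v_1,\tfrac12Mr^2\}\ \text{ if }\tfrac r2\le|x|\le r,\qquad v=\tfrac12Mr^2\ \text{ if }|x|\ge r .
\]
On $\cC-\eps\e$ we have $|x+2\eps\e|\ge\eps$, hence $|x|\le3|x+2\eps\e|$. By Lemma~\ref{Lbar}(b), $\eps^\nu\big(v+1+M'(T-t)\big)$ is a supersolution of \eqref{E} for a large constant $M'$. By (CP) it dominates $U_\theta$. This proves \eqref{apriori}. It also proves local boundedness, since \eqref{wall} covers the nearby points outside $O$.

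Let $x_0\in\partial D\setminus\{0\}$, and put $\psi=1-e^{-k(h'+\eps)}+|x-x_0|^2$. Since $Dh'(x_0)\ne0$, we can choose $k$ large and then $\delta$ small so that, for large $\theta$, $L^{\alpha\beta}\psi\le0$ and $\Phi_\theta\le C_3$ in $\overline B_\delta(x_0)$. Where $h'\le-\eps$ we have $\Phi_\theta\le\eps^{-\nu}e^{-1/\eps}\le\eps$. On $B_\delta(x_0)\cap\{h'>-\eps\}$, (CP) gives $\Phi_\theta\le\eps+C_3\delta^{-2}\psi$. This proves the claim at $x_0$. For $x_0\in D$ and $t_0=T$, use $\psi=|x-x_0|^2+C(T-t)$ on a small ball in the same way.
\end{proof}

The next lemma shows that Player II cancels just beyond the pass.

\begin{lemma}[Contact]\label{Lcon}
There is $\rho_1>0$ such that, for each $t_1<T$ and all large $\theta$,
\[
\cW_\theta(t,x)=h'(x)\qquad\text{if }t\le t_1,\ |x|\le r_0/2\text{ and }x_1\le-\rho_1\eps .
\]
\end{lemma}

\begin{proof}
Let $p(x)=c_1(|x|-r_0/2)_+^3$, with $c_1>0$ so small that $|Dp|\le|DQ|/2$ on $B_{r_0}$. Let $p_1(t)=c_2(t-t_1)_+^2$, with $c_2>0$ so small that $p_1'\le1$. Fix $t_2\in(t_1,T)$. Let $\zeta$ be smooth and nondecreasing on $[0,\infty)$, with $\zeta(s)=s$ near $0$ and $\zeta=1$ on $[1,\infty)$. For $t\le t_2$ and $x\in B_{r_0}\cap\{x_1<-\rho\eps\}$ put
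\[
w=\zeta(-x_1/\eps-\rho)^k\,\exp\big(\theta(Q-p-p_1)\big),\qquad j=(\zeta'/\zeta)(-x_1/\eps-\rho)\ge0,
\]
where $k\ge1$ and $\rho>0$ will be chosen.

We have $D\ln w=\theta DQ-(kj/\eps)\e-\theta Dp$. The first two terms have nonnegative scalar product, because $\partial_1Q=\mu_1x_1<0$. Therefore
\[
|D\ln w|^2\ge\tfrac14\big(\theta^2|DQ|^2+\theta k^2j^2\big)\ge\tfrac14\theta\big(\mu_1^2\rho^2+k^2j^2\big).
\]
Since $\zeta''/\zeta$ is bounded, we also have $|\partial_t\ln w|+|L^{\alpha\beta}\ln w|\le C\theta k(1+j^2)$. Hence
\[
\frac{w_t+L^{\alpha\beta}w}{w}\ge\theta\Big[\frac\lambda8\big(\mu_1^2\rho^2+k^2j^2\big)-Ck(1+j^2)\Big].
\]
This is nonnegative if we take first $k$ and then $\rho$ large, independently of $\theta$ and $t_1$.

So $w$ is a subsolution, $w\le e^{\theta h'}$, and $w=0$ where $x_1=-\rho\eps$. Where $|x|=r_0$ or $t=t_2$, we have $w\le e^{\theta(h'-\delta)}$ for a fixed $\delta>0$. By Theorem~\ref{T1} and \eqref{Rval}, this is at most $U_\theta$ for large $\theta$. Thus $w\le U_\theta\le e^{\theta h'}$ by (CP). With $\rho_1=\rho+1$, we have $w=e^{\theta h'}$ on the set in the statement.
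\end{proof}

\begin{lemma}[Inner limit]\label{Llim}
Problem \eqref{In} has a solution $u>0$. Locally uniformly, $u_\theta\to u$ on $\{t<T\}$ and $\max(u_\theta-u,0)\to0$ on $\{t\le T\}$. Every sequence tending to infinity has a subsequence $(\rho_j)$ along which, for some $K\in(0,\infty)$,
\begin{equation}\label{blow}
\rho_j^\nu\,u(\rho_j\xi)\to K\Psi(\xi)\qquad\text{uniformly on }\{|\xi|=1,\ \xi_1\ge0\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\overline u$ and $\underline u$ be the upper and lower half-relaxed limits of $u_\theta$ in the variables $(t,\xi)$. Then $0\le\underline u\le\overline u\le e^Q$. After rescaling, \eqref{E} reads
\[
-\eps^2\partial_tu_\theta-G(\eps\xi,\eps Du_\theta,D^2u_\theta)=0 .
\]
The lower obstacle and the terminal value tend to zero on compact sets. So stability gives $G_0(D^2\overline u)\ge0$ at all points where $\overline u>0$, including those with $t=T$. At zeros of $\overline u$ this inequality is automatic. Similarly $G_0(D^2\underline u)\le0$ where $t<T$ and $\underline u<e^Q$. These inequalities contain no time derivative, so they hold on each time slice $\{t=t_0\}$. To see this, add a large multiple of $\pm(t-t_0)^2$ to the test function.

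By \eqref{apriori}, Lemma~\ref{Lbar}(a) and \eqref{wall},
\begin{equation}\label{decay}
\overline u\le C\Psi(\xi+2\e)\ \text{ on }\cC-\e,\qquad\overline u\le Ce^{-c|\xi|}\ \text{ elsewhere in }\{\xi_1\ge0\}.
\end{equation}
By Lemma~\ref{Lcon}, $\underline u=e^Q$ if $t<T$ and $\xi_1<-\rho_1$. Lemma~\ref{Lin} now gives $\overline u(t,\cdot)\le\underline u(t',\cdot)$ for all $t\le T$ and $t'<T$. So for $t<T$ both limits equal a continuous function $u(\xi)$ that solves \eqref{In}, and $\overline u(T,\cdot)\le u$. This is the asserted convergence.

Near a zero of $u$ the obstacle is inactive. By the strong maximum principle the zero set is open, and hence empty.

For large $M$, \eqref{decay} gives $u<1\le e^Q$ on $\overline\cC\setminus B_M$. So $G_0(D^2u)=0$ in $\cC\setminus\overline B_M$, and comparison gives $u\ge c\Psi$ there. By the H\"older estimates, the functions $\rho^\nu u(\rho\,\cdot)$ converge along a subsequence, locally uniformly in $\cC$, to a solution lying between $c\Psi$ and $C\Psi$. By Theorem~\ref{TASS} this limit is $K\Psi$ with $K>0$. The bounds \eqref{decay} control the points near $\partial\cC$ and outside $\cC$, which gives \eqref{blow}.
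\end{proof}

Fix one such sequence $(\rho_j)$ and its constant $K$. We now carry $K$ from the scale $\eps$ to the scale $1$. Let $\overline\Phi$ and $\underline\Phi$ be the half-relaxed limits of $\Phi_\theta$.

\begin{lemma}[Matching]\label{Lmatch}
On $\cC\cap B_{r_2}$ we have $\overline\Phi\le K\Psi^++C$ for $t\le T$. For each $t_1<T$, we have $\underline\Phi\ge K\Psi^--C(t_1)$ on the same set for $t<t_1$.
\end{lemma}

\begin{proof}
Fix $\delta\in(0,K/2)$. For small $s\in(0,1/4)$ there is $\eta>0$ such that, on the unit sphere,
\begin{equation}\label{shift}
\begin{aligned}
(K+\delta)\Psi(\xi+2s\e)&\ge K\Psi(\xi)+2\eta&&\text{if }\xi\in\overline\cC-s\e,\\
(K-\delta)\Psi(\xi-s\e)&\le K\Psi(\xi)-2\eta&&\text{if }\xi\in\overline\cC+s\e .
\end{aligned}
\end{equation}
By compactness it suffices to check the strict inequalities with $\eta=0$. Near $\partial\cC\cap\partial B_1$, the function $\Psi$ is nondecreasing in the direction $\e$, by Hopf's lemma. The inequalities hold there because $\Psi(\xi+2s\e)>0$ in the first line and $\Psi(\xi)>0$ in the second. Away from $\partial\cC$ they follow from continuity. We also take $s$ so small that $\xi_1>0$ on $(\overline\cC-s\e)\setminus B_1$.

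Choose a large $\rho=\rho_j$ for which $s\rho\ge1$ and the error in \eqref{blow} is less than $\eta$. Put $\varrho=\rho\eps$ and $t_2=(t_1+T)/2$. We have $\varrho^\nu\Phi_\theta(t,\varrho\xi)=\rho^\nu u_\theta(t,\rho\xi)$, and $\varrho^\nu\Psi^\pm(\varrho\,\cdot)\to\Psi$ locally uniformly away from $0$. So Lemma~\ref{Llim} and \eqref{shift} give, for large $\theta$ and $|x|=\varrho$,
\begin{align}
\Phi_\theta(t,x)&\le(K+\delta)\Psi^+(x+2s\varrho\e)&&\text{if }x\in\overline\cC-s\varrho\e,\ t\le T,\label{m1}\\
\Phi_\theta(t,x)&\ge(K-\delta)\Psi^-(x-s\varrho\e)&&\text{if }x\in\overline\cC+s\varrho\e,\ t\le t_2.\label{m2}
\end{align}
When $|x|\ge\varrho$, both shifted points have norm between $|x|/2$ and $3|x|/2$. So Lemma~\ref{Lbar} applies to them with $x'=x$.

\emph{Upper bound.} On $(\cC-s\varrho\e)\cap\{\varrho<|x|<r_2\}$ consider the supersolution
\[
w=\eps^\nu\big[(K+\delta)\Psi^+(x+2s\varrho\e)+C\big].
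\]
By \eqref{apriori} and \eqref{wall}, we can choose $C\ge1$, independent of $\delta$, $s$ and $\rho$, so that $w\ge U_\theta$ where $|x|=r_2$. Also $w\ge\eps^\nu\ge e^{\theta g}\ge e^{\theta h}$. Where $|x|=\varrho$ we use \eqref{m1}.

A point of the remaining boundary is $x=\eps\xi$ with $\xi\in\partial\cC-s\rho\e$ and $|\xi|\ge\rho$. There $U_\theta\le Ce^{-c|\xi|}$ by \eqref{wall}. On the other hand,
\[
w\ge c\Psi(\xi+2s\rho\e)\ge c|\xi|^{-\nu-1}
\]
by \eqref{Psi} and \eqref{conv}. These constants do not depend on $\rho$, so $w\ge U_\theta$ there if $\rho$ was chosen large enough. By (CP), $U_\theta\le w$. Let $\theta\to\infty$ and then $\delta\to0$.

\emph{Lower bound.} Let $\omega(t)\in[0,1]$ be smooth, with $\omega=1$ for $t\le t_1$ and $\omega(t_2)=0$. Write $\tilde x=x-s\varrho\e$. For $t\le t_2$ and $x\in(\cC+s\varrho\e)\cap\{\varrho<|x|<r_2\}$ put
\[
w=\eps^\nu\max\big\{0,\ (K-\delta)\,\omega^{\nu+1}\Psi^-(\tilde x)-M(1+T-t)\big\}.
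\]
Where $w>0$, Lemma~\ref{Lbar}(c) gives, in the viscosity sense,
\[
\eps^{-\nu}\big(w_t+G(x,Dw,D^2w)\big)\ge M+c\,(\omega/|\tilde x|)^{\nu+1}-C\,(\omega/|\tilde x|)^{\nu}.
\]
This is nonnegative for a large $M=M(t_1)$, independent of $\delta$, $s$ and $\rho$. So $w$ is a subsolution.

After enlarging $M$, the function $w$ vanishes where $|x|=r_2$. It also vanishes on $\partial\cC+s\varrho\e$ and at $t=t_2$. Where $|x|=\varrho$ it lies below $U_\theta$, by \eqref{m2}. Finally $w\le C\rho^{-\nu}\le1\le e^{\theta h'}$ if $\rho$ is large. By (CP), $w\le U_\theta$. Let $\theta\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T2}]
By Theorem~\ref{T1} and \eqref{Rval}, $\cW_\theta\to0$ locally uniformly on $\{t<T\}\times D$. In $D$ we have $h<0<h'$. So on each compact subset both obstacles are inactive for large $\theta$, and $\Phi_\theta$ solves \eqref{E} there. By Lemma~\ref{Lup} and the H\"older estimates, every sequence $\theta\to\infty$ has a subsequence along which $\Phi_\theta/K$ converges locally uniformly to a solution $\Phi$ of \eqref{E}.

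By Lemma~\ref{Lup}, $\Phi$ extends continuously by zero to $t=T$ and to $\partial D\setminus\{0\}$. By Lemmas~\ref{Lmatch} and~\ref{Lbar}(a), it satisfies the conditions at $x_*$ in \eqref{Out}. Lemma~\ref{Lout} now shows that the whole family converges:
\begin{equation}\label{final}
\theta^{\nu/2}e^{\theta\cW_\theta}\to K\Phi\qquad\text{locally uniformly on }[0,T)\times D .
\end{equation}
If $\Phi$ vanished at some $(t_0,x_0)\in[0,T)\times D$, the strong maximum principle would make it vanish on $[t_0,T)\times D$. This contradicts its behaviour at $x_*$. So $\Phi>0$, and taking logarithms in \eqref{final} gives (ii).

The left side of \eqref{final} and the function $\Phi$ do not depend on the sequence $(\rho_j)$. Hence neither does $K$, and \eqref{blow} holds along the full limit $\rho\to\infty$. With Lemmas~\ref{Lin}, \ref{Lout} and \ref{Llim}, this gives (i). Statement (iii) follows from Lemma~\ref{Llim}, since the Morse chart is tangent to the identity.
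\end{proof}

\section{Applications}

Write $\nu^-$ and $\nu^+$ for the exponents of the lower and upper games. Under (H1)--(H3), Theorem~\ref{T2} gives, locally uniformly on $[0,T)\times D$,
\begin{equation}\label{gap}
\cV_\theta-\cW_\theta=\frac{\nu^--\nu^+}{2}\,\frac{\ln\theta}{\theta}+O(1/\theta).
\end{equation}

\begin{corollary}\label{Clin}
Assume (H1)--(H3), and suppose that $a(x_*,\alpha,\beta)=a_*$ does not depend on the controls. Let $\Lambda$ be the first Dirichlet eigenvalue of the spherical domain $(a_*^{-1/2}\cC)\cap\partial B_1$. Then
\[
\nu^-=\nu^+=\frac{n-2}{2}+\sqrt{\frac{(n-2)^2}{4}+\Lambda}.
\]
In particular $\cV_\theta-\cW_\theta=O(1/\theta)$ locally uniformly on $[0,T)\times D$, even if Isaacs' condition fails. If $n=2$ and $a_*D^2h'(x_*)$ has eigenvalues $\mu_+>0>-\mu_-$, then
\[
\nu^\pm=\frac{\pi}{2\arctan\sqrt{\mu_+/\mu_-}} .
\]
\end{corollary}

\begin{proof}
In the variable $a_*^{-1/2}\xi$, the function $\Psi$ is harmonic. Separation of variables gives $\nu(\nu+2-n)=\Lambda$. For $n=2$ the cone becomes a sector of opening $\vartheta=2\arctan\sqrt{\mu_+/\mu_-}$, and $\Lambda=(\pi/\vartheta)^2$.
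\end{proof}

When the volatility is controlled, the logarithmic term in \eqref{gap} can be present.

\begin{proposition}
There is a planar game satisfying (H1)--(H3) with $\nu^-\ge2$ and $\nu^+\le3/2$.
\end{proposition}

\begin{proof}
Let $h'(x)=\max\{-1,\ \frac12x_1^2-\frac14x_1^4-\frac12x_2^2\}$ and $g=h=h'-p(x_1)$. Here the cancellation penalty $p$ is smooth and positive, with $p=1$ on $[0,\infty)$ and $p=1/8$ on $(-\infty,-1]$. Then (H3) holds with $\ell=0$, $x_*=0$ and $D=\{h'>0,\ x_1>0\}$.

Take $\mathsf A=\mathsf B=\{0,1\}$ and $b=0$. Let $\sigma=I$ if $\alpha=\beta$, and $\sigma=\operatorname{diag}(\sqrt3,1)$ otherwise. In the lower game Player II can impose $\sigma=I$. So $\cW_\theta$ is at most the value of an uncontrolled game whose exponent is $2$, by Corollary~\ref{Clin}. In the upper game Player I can impose the other matrix. So $\cV_\theta$ is at least the value of an uncontrolled game whose exponent is $3/2$. Comparing the expansions gives the claim.
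\end{proof}

\begin{remark}\label{Rgen}
Hypothesis (H3) is one of three cases for Morse barriers. Let $n\ge2$ and $\varphi=0$, let the data be time independent, and let $g<h'$. Fix $x$ and put $\ell=R(x)$. Suppose that, for some $\delta>0$, the set $\{h'\ge\ell-\delta\}$ is compact and $h'$ is a smooth Morse function with distinct critical values near it. Then either $\ell=h'(x)$, or $\ell$ is a local maximum value of $g$, or $x$ lies in a basin satisfying (H3).

To see this, exclude the first two cases. Let $D$ and $\mathcal K$ be the components of $x$ in $\{h'>\ell\}$ and in $\{h'\ge\ell\}$. By \eqref{R} and compactness, $\max_{\overline D}g\le\ell\le\max_{\mathcal K}g$. Both inequalities are strict, since otherwise $\ell$ would be a local maximum value of $g$. So $\mathcal K\ne\overline D$. By the Morse lemma, $\mathcal K$ must then consist of the closures of two components of $\{h'>\ell\}$, joined at the only critical point of level $\ell$. This is (H3).
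\end{remark}

\begin{remark}
The expansion is proved only in the third case of Remark~\ref{Rgen}, where the limit is set by a pass of the upper barrier. Running payoffs and time-dependent barriers are covered by Theorem~\ref{T1} but not by Theorem~\ref{T2}. Uniform ellipticity is used throughout. Without it, limits of worst-case type can lead to geometric equations such as motion by mean curvature \cite{BCQ}.
\end{remark}

\end{document}
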